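# Convergence orders and lower bounds for locating the nearest root of a nonsmooth function with linear bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a new interval rule for the method of Tseng and Śmietański, which approaches the nearest root of a function by linear lower bounds. An iteration costs one function value and one bound. For continuous functions and locally bounded slopes, the method converges globally with an explicit iteration estimate. At a root with nonzero left derivative it is R-superlinear, provided the bounds permit superlinear steps from all nearby points. The original rule can be only linear in this situation. If the root is also $p$-order semismooth and the slopes are accurate to order $p$, the R-order is at least $(1+\sqrt{1+4p})/2$, and at least $1+p$ when there is no concave kink. The exponent $p$ need not be known. The first order is worst-case optimal among deterministic methods that certify their progress by bounds taken at left end points. No choice of intervals can guarantee more than the second.

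**MSC:** 65K05, 65H05, 49M15

**Keywords:** univariate optimization • nearest root • linear bounding function • semismooth function • order of convergence

## 1. Introduction

This paper concerns the computation of the first root $x^*$ of a function $f$ to the right of a point $x_0$ with $f(x_0)>0$. For $f=-g'$, this root is the nearest stationary point of $g$ in a descent direction. A local method may jump over it, so the interval left behind has to be proved free of roots.

Tseng [15] did this with the linear lower bounds of Bromberg and Chang [4], and Śmietański [14] extended the resulting algorithm UOA to semismooth functions. Theorem 4.1 of [14] states that the iterates increase to $x^*$, that the slopes tend to an element of $\partial f(x^*)$, and that at a nondegenerate root the steps are eventually of Newton type. Superlinear convergence is inferred from this. Order $1+p$ is obtained under a further hypothesis on the computed slopes.

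The inference fails at a kink. In Example 6.1, UOA converges linearly for a function with two linear pieces, even with the best possible bounds. Its intervals extend beyond the root, where $f$ is steeper. We therefore let the interval end slightly before a predicted root, with a margin that the algorithm adjusts itself.

Put
$$\tau_p=\tfrac12\bigl(1+\sqrt{1+4p}\bigr),\qquad 0<p\le1,$$
so that $\tau_p^2=\tau_p+p$. Our main result, Theorem 4.1, improves the theorem of [14] in three ways.

1. Global convergence needs only continuity of $f$ and locally bounded slopes. It comes with a nonasymptotic estimate, which also gives rates at multiple roots.
2. At a root with nonzero left derivative, convergence is superlinear apart from $O(\log^2 n)$ of the first $n$ iterations, provided superlinear steps are available from all nearby points.
3. If $f$ has a left expansion with remainder of order $1+p$, and steps of that order are available, the R-order is at least $\tau_p$. It rises to $1+p$ with one more function value per iteration, or at no extra cost if the slopes stay accurate across the root.

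Section 5 gives matching lower bounds. In particular, at a strongly semismooth kink, the golden ratio $\tau_1$ is the best order that a deterministic method can guarantee per value and left bound, when its progress must be certified by those bounds.

Other methods for the first root use Lipschitz or interval estimates [5, 13]. Closely related marching schemes occur in ray tracing [1, 7]. We know of no earlier determination of the attainable order at a kink for such methods.

Several of our ingredients are known. Secant methods for semismooth equations were analysed by Potra, Qi and Sun [11] and by Li, Sun and Yuan [10]. The number $\tau_p$ is the order of the secant method under Hölder conditions [9]. These results do not identify the nearest root. The additional function value is Steffensen's device, and halving and doubling a radius is standard [6]. Integral estimates of iteration counts are known in Lipschitz optimization [2, 8].

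Lower bounds on orders go back at least to Brent, Winograd and Wolfe [3]. The closest recent work is that of Wang, Chen and Xia [16]. They find minimax rates for monotone concave functions, given values and supergradients, and attain them without knowing the smoothness. For $C^{1,p}$ functions their order is $1+p$. Our lower bound uses the same device of summable cut-off perturbations that preserve earlier answers. The smaller order $\tau_p$ arises here because the bounds must also cover the interval before the root.

## 2. Preliminaries

For a locally Lipschitz function $f$, we write $\partial f$ for Clarke's generalized gradient. It contains $f'(x)$ whenever this derivative exists. We need one fact about semismoothness.

**Theorem 2.1 (Qi and Sun [12]).** *If $f$ is semismooth at $x$, then the directional derivative $f'(x;\cdot)$ exists, and*
$$Vh-f'(x;h)=o(|h|)\quad\text{for } V\in\partial f(x+h),\ h\to0 .$$

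The function is *$p$-order semismooth* at $x$ if the remainder is $O(|h|^{1+p})$, and *strongly semismooth* if this holds with $p=1$.

**Definition 2.1.** A positive sequence $e_n\to0$ is *R-superlinear* if $e_n^{1/n}\to0$. Its *R-order* is $\liminf_n(\ln(1/e_n))^{1/n}$.

## 3. The linear bounding functions

Our standing assumption is the following.

**(H)** The function $f$ is continuous on $[x_0,\infty)$ and $f(x_0)>0$. For $y\ge x_0$ and $\delta>0$, a slope $\gamma(\delta,y)$ is available such that
$$f(y+t)\ge f(y)+\gamma(\delta,y)\,t\qquad(0\le t\le\delta).\tag{1}$$
The function $\gamma$ is bounded below on bounded sets.

The right side of (1) is a *left linear lower bounding function* (LLBF). In [14], $f$ is semismooth and three further conditions are imposed:

**(A1)** $\gamma$ is upper semicontinuous;

**(A2)** $\gamma$ is nonincreasing in $\delta$;

**(A3)** $\lim_{\delta\downarrow0}\gamma(\delta,y)\in\partial f(y)$.

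Our convergence theorem uses none of these.

Let $x^*$ be the smallest root in $[x_0,\infty)$, with $x^*=\infty$ if there is none, and put $e(y)=x^*-y$.

**Definition 3.1.** For $y\in[x_0,x^*)$, the *step* is
$$h(\delta,y)=\begin{cases}\delta&\text{if } f(y)+\gamma(\delta,y)\delta\ge0,\\ -f(y)/\gamma(\delta,y)&\text{otherwise.}\end{cases}$$
It is *full* in the first case and *cut* in the second, where $h<\delta$. The *reach* $\rho(y)$ is the supremum of those $r$ for which every $\delta\in(0,r)$ gives a full step.

In this notation, UOA sets $x_{i+1}=x_i+h(\Delta_i,x_i)$. It takes $\Delta_{i+1}=x_{i+1}-x_i$ after a cut step and $\Delta_{i+1}=k\Delta_i$, with a fixed $k>1$, after a full step.

**Lemma 3.1.** *Let $y\in[x_0,x^*)$.*

*(i) We have $y+h(\delta,y)\le x^*$ and $\rho(y)\le e(y)$. Moreover, $\inf_{[x_0,b]}\rho>0$ for every $b\in[x_0,x^*)$.*

*(ii) If $0<t<\rho(y)$ and $f(y)>f(y+t)$, then*
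$$\frac{t\,f(y+t)}{f(y)-f(y+t)}\ge\rho(y)-t .$$

*(iii) Under (A2), $\sup_{\delta>0}h(\delta,y)=\rho(y)$.*

*Proof.* (i) The LLBF is positive on $[y,y+h)$, which gives the first two claims. If $G>0$ and $\gamma\ge-G$ on $(0,1]\times[x_0,b]$, then $\rho\ge\min\{1,f/G\}$ on $[x_0,b]$.

(ii) For $t\le\delta<\rho(y)$, (1) gives $f(y+t)\ge f(y)(1-t/\delta)$. Rearrange and let $\delta\uparrow\rho(y)$.

(iii) If $0<\delta'\le h(\delta,y)$, then
$$f(y)+\gamma(\delta',y)\delta'\ge f(y)+\gamma(\delta,y)\delta'\ge0 .$$
Thus $h(\delta,y)\le\rho(y)$. Conversely, $h(\delta,y)=\delta$ for $\delta<\rho(y)$. □

For rates of convergence we use the conditions below. In each of them $x^*<\infty$, $0<a<\infty$, $e=e(y)$ and $y\uparrow x^*$.

**(B0)** $f(y)=ae+o(e)$.

**(B1)** $f(y)=ae+o(e)$ and $e-\rho(y)=o(e)$.

**(B2)** $f(y)=ae+O(e^{1+p})$ and $e-\rho(y)=O(e^{1+p})$.

**(B3)** $f(y)=ae+O(e^{1+p})$ and, for some $K\ge 0$, $\gamma(\delta,y)\ge-a-Ke^p$ for all $\delta\in(0,3e]$.

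Each condition implies the preceding one. For (B3), this follows from $\rho(y)\ge\min\{3e,f(y)/(a+Ke^p)\}$.

Under (A2), $e-\rho(y)$ is the infimum of the errors that one step from $y$ can leave. The requirements on $\rho$ in (B1) and (B2) then say exactly that superlinear steps, or steps of order $1+p$, exist. They do not follow from (A1)–(A3), as Example 6.3 shows. They do hold for slopes obtained from enclosures of the derivative, even slightly inflated ones.

**Proposition 3.1.** *Let $f$ be semismooth at $x^*<\infty$, with $a=f'(x^*;-1)\ne0$. Let $\omega\ge0$ be nondecreasing with $\omega(0+)=0$. Suppose that, for $y$ near $x^*$ and small $\delta$,*
$$\gamma(\delta,y)\ge\operatorname{ess\,inf}\{f'(x):\ y-\delta\omega(\delta)<x<y+\delta+\delta\omega(\delta)\}-\omega(\delta).$$
*Then (B1) holds. If $f$ is $p$-order semismooth at $x^*$ and $\omega(\delta)=O(\delta^p)$, then (B2) holds. If in addition there is no concave kink, that is, $f'(x^*;1)\ge-a$, then (B3) holds.*

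*Proof.* We have $a>0$, since $f>0$ on $[x_0,x^*)$. Let $\omega_1(r)$ be the essential supremum of $|f'+a|$ on $(x^*-r,x^*)$. By Theorem 2.1, $\omega_1(r)\to0$, and $\omega_1(r)=O(r^p)$ in the $p$-order case. Integration gives $|f(y)-ae|\le e\,\omega_1(e)$.

For small $e$ and $\delta\le e/(1+\omega(e))$, the inflated interval lies in $(x^*-2e,x^*)$. Hence
$$\rho(y)\ge\min\Bigl\{\frac{e}{1+\omega(e)},\ \frac{f(y)}{a+\omega_1(2e)+\omega(e)}\Bigr\},$$
which proves the first two claims.

In the last case, $f'(x)\ge-a-O(|x-x^*|^p)$ almost everywhere on both sides of $x^*$. For $\delta\le3e$, the inflated interval lies within $O(e)$ of $x^*$. This gives (B3). □

## 4. Algorithm and its convergence

The algorithm predicts the distance to the root by a secant and converts the prediction into an interval length by a *rule*. A rule consists of an exponent $q$, a level $\ell$, and a type, *inner* or *outer*.

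*Round* $m=1,2,\dots$ consists of the iterations $i$ with $2^{m-1}\le i+1<2^m$. It has an ordered list of $3m$ rules:

- first the pairs $(q,m+3,\text{outer})$, $(q,m+3,\text{inner})$ for $q=1,\frac{m-1}m,\dots,\frac1m$;
- then the rules $(0,\ell,\text{inner})$ for $\ell=m+2,m+1,\dots,3$.

Each round starts with the first rule of its list. We write $f_i=f(x_i)$, $f_{-1}=f_0$ and $e_i=e(x_i)$.

**Algorithm SRA (secant radius algorithm).** Choose $\Delta_0>0$ and set $i=0$.

*Step 1.* If $i=0$, put $s_0=\infty$. Otherwise let
$$z_i=x_{i-1}\ \ \text{(variant I)}\qquad\text{or}\qquad z_i=\max\{x_{i-1},x_i-f_i\}\ \ \text{(variant II)}.$$
If $f(z_i)>f_i$, put
$$s_i=\frac{(x_i-z_i)f_i}{f(z_i)-f_i}.$$
If not, put $s_i=\infty$.

*Step 2.* With the current rule, compute
$$w_i=\max\{f_i,f_{i-1}^{1+q}\},\qquad \eta_i=2^{-\ell}\min\{1,w_i^q\}.$$
Put $c_i=1-\eta_i$ for an inner rule and $c_i=2$ for an outer rule. Let $\delta_i=\min\{\Delta_i,c_is_i\}$.

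*Step 3.* Compute $\gamma_i=\gamma(\delta_i,x_i)$, $h_i=h(\delta_i,x_i)$ and $x_{i+1}=x_i+h_i$. Stop if $f_{i+1}=0$.

*Step 4.* If the step is cut, put $\Delta_{i+1}=\Delta_i/2$. If $h_i=\Delta_i$, call the iteration *expanding* and put $\Delta_{i+1}=2\Delta_i$. In the remaining case, call it *ordinary* and put $\Delta_{i+1}=\Delta_i$.

*Step 5.* Call the iteration *successful* if $f_{i+1}\le2\eta_if_i$. It *fails* if it is neither successful nor expanding. After a failure, pass to the next rule of the list, if there is one. Increase $i$ and return to Step 1.

Always $\eta_i\le1/8$ and $c_i\ge7/8$. Like UOA, variant I uses one new value and one LLBF per iteration. Variant II uses at most one further value. Neither uses $p$, $a$ or a bound on the slopes.

**Theorem 4.1.** *Assume (H) and run either variant of SRA. If it stops, it stops at $x^*$. Otherwise the following statements hold.*

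*(i) $x_i\uparrow x^*$. For every $n$ and every positive $1$-Lipschitz function $\sigma\le\rho$ on $[x_0,x_n]$,*
$$n\le1+\Bigl|\log_2\frac{\Delta_0}{\sigma(x_0)}\Bigr|+20\int_{x_0}^{x_n}\frac{dx}{\sigma(x)}.\tag{2}$$

*(ii) Under (B0), there is $\kappa>0$ such that $e_{i+1}\le(1-\kappa)e_i$ for all $i$.*

*(iii) Under (B1), all but $O(\log^2n)$ of the first $n$ iterations are successful. Along the successful iterations, $e_{i+1}/e_i\to0$ and $\gamma_i\to-a$. The whole sequence $\{e_i\}$ is R-superlinear.*

*(iv) Under (B2), the R-order is at least $\tau_p$ for variant I and at least $1+p$ for variant II.*

*(v) Under (B3), the R-order is at least $1+p$ for both variants.*

*Proof.* By Lemma 3.1(i), the iterates increase and never pass $x^*$. This proves the claim about stopping. Assume from now on that the run is infinite.

**(i)** Write $\sigma_i=\sigma(x_i)$ and let $J$ be the integral in (2). Call an iteration $i<n$ *large* if $h_i\ge\sigma_i/4$. Since $\sigma(x_i+t)\le\sigma_i+t$, a large iteration contributes at least $\ln(5/4)$ to $J$. The number $\Lambda$ of large iterations is therefore at most $4.5J$.

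Let iteration $i<n$ be ordinary. Then $h_i=c_is_i$, so $s_i$ is finite and $i\ge1$. If iteration $i-1$ is not large, then
$$t:=x_i-z_i\le h_{i-1}<\sigma_{i-1}/4\le\sigma_i/3 .$$
Thus $\rho(z_i)\ge\sigma_i-t>t$, and Lemma 3.1(ii) gives $s_i\ge\sigma_i-2t\ge\sigma_i/3$. So $h_i\ge7\sigma_i/24$, and iteration $i$ is large. It follows that there are at most $2\Lambda$ ordinary iterations.

Let $M$ count the iterations that are cut, or are expanding but not large. Consider
$$\Phi_i=|\log_2(2\Delta_i/\sigma_i)|,$$
and first replace $\Delta_i$ by $\Delta_{i+1}$ in this expression.

- A cut step has $\Delta_i\ge\delta_i\ge\rho(x_i)\ge\sigma_i$, so $\Phi$ decreases by $1$.
- An expanding iteration that is not large has $\Delta_i<\sigma_i/4$, so $\Phi$ decreases by $1$.
- A large expanding iteration increases $\Phi$ by at most $1$, and an ordinary one leaves it unchanged.

Next replace $\sigma_i$ by $\sigma_{i+1}$. As $|(\ln\sigma)'|\le1/\sigma$ almost everywhere, these replacements add at most $J/\ln2$ in total. Hence $M\le\Phi_0+\Lambda+1.5J$, and
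$$n\le M+3\Lambda\le\Phi_0+19.5J .$$
This proves (2).

For $b\in[x_0,x^*)$, Lemma 3.1(i) allows a constant $\sigma$ on $[x_0,b]$. By (2), only finitely many iterates lie in $[x_0,b]$. Thus $x_i\uparrow x^*$.

**(ii)** The radius is doubled only when $\Delta_i=h_i\le e_0$, so $\Delta_i\le\bar\Delta:=\max\{\Delta_0,2e_0\}$. Choose $G,a_0>0$ with $\gamma\ge-G$ on $(0,\bar\Delta]\times[x_0,x^*]$ and $f\ge a_0e$ on $[x_0,x^*]$. Put
$$\beta=a_0/G,\qquad \kappa=\min\{\Delta_0/e_0,\beta/2\}.$$

By (1), $f(z_i)-f_i\le G(x_i-z_i)$, so $s_i\ge\beta e_i$. A cut step has $\Delta_i>h_i\ge\beta e_i$, and only cut steps reduce the radius. By induction, $\Delta_i\ge\kappa e_i$. Every step is either cut, or equal to $\Delta_i$, or equal to $c_is_i$. Hence $h_i\ge\kappa e_i$, which proves (ii).

**Estimates for the remaining parts.** Assume (B0). For large $i$,
$$\frac23\,\frac{e_{i+1}}{e_i}\le\frac{f_{i+1}}{f_i}\le\frac32\,\frac{e_{i+1}}{e_i}.\tag{3}$$
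Put $t_i=x_i-z_i$ and $u_i=e(z_i)=e_i+t_i$. Since
$$t_i\ge\min\{h_{i-1},f_i\}\ge\min\{\kappa,a_0\}\,e_i,$$
we have $u_i=O(t_i)$. Let $\omega_0(r)$ be the supremum of $|f(y)/e(y)-a|$ over $0<e(y)\le r$. Then
$$|f(z_i)-f_i-at_i|\le2u_i\omega_0(u_i),\qquad |f_i-ae_i|\le e_i\omega_0(u_i).$$
Consequently,
$$s_i/e_i=1+O(\omega_0(u_i)).\tag{4}$$
Here $u_i\le e_{i-1}$ in both variants, and $u_i\le e_i+f_i=O(e_i)$ in variant II.

Define
$$\theta_i=\max\{|s_i/e_i-1|,\ 1-\rho(x_i)/e_i\}.$$
We claim that, for large $i$,
$$\text{an inner rule does not fail if }\theta_i\le\eta_i/4.\tag{5}$$
Indeed, in that case
$$\delta_i\le(1-\eta_i)(1+\eta_i/4)e_i<(1-\eta_i/4)e_i\le\rho(x_i),$$
so the step is full. Unless it is expanding, $h_i=(1-\eta_i)s_i\ge(1-5\eta_i/4)e_i$. Then (3) gives $f_{i+1}/f_i\le15\eta_i/8$, and the iteration is successful.

**(iii)** By (B1) and (4), $\theta_i\to0$. Fix an integer $L\ge3$. By (5), the rule $(0,L,\text{inner})$ cannot fail in a sufficiently late round. Such a round never moves past this rule. It therefore has $\eta_i\le2^{-L}$ throughout and, if its number is $m$, fewer than $3m$ failures. Hence $\eta_i\to0$, and the first $n$ iterations contain $O(\log^2n)$ failures.

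By (3), late successful iterations satisfy
$$e_{i+1}/e_i\le3\eta_i<1/2.\tag{6}$$

To count the expanding iterations, put $P_i=\log_2(\Delta_i/e_i)$. An expanding iteration requires $P_i\le0$ and increases $P_i$ by at least $1$. A failure decreases $P_i$ by at most $1$. By (6), no other late iteration decreases it. Summing up to the last expanding iteration before $n$ shows that the number of expanding iterations exceeds the number of failures by at most a constant. So only $O(\log^2n)$ of the first $n$ iterations are unsuccessful.

By (6), $e_{i+1}/e_i\to0$ along the successful iterations. All other ratios are at most $1$, so $e_n^{1/n}\to0$. Finally, $0\le f_i+\gamma_ih_i\le f_{i+1}$. Along the successful iterations $h_i/e_i\to1$, and division by $h_i$ gives $\gamma_i\to-a$.

**(iv), (v)** Let $\tau^*\le2$ be the asserted order, and fix $1<\tau<\tau'<\tau^*$. Every late list contains an exponent $q\in[\tau-1,\tau'-1]$. For large $i$, either rule with this exponent gives
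$$\eta_i\ge\frac{\max\{f_i^{\tau'-1},\,f_{i-1}^{\tau'(\tau'-1)}\}}{16(i+1)}.\tag{7}$$
We show that one of these two rules cannot fail in late rounds. Recall that $f_i\ge a_0e_i$ and that, by (ii), $e_i$ decreases at least geometrically.

For variant I in (iv), (4) and (B2) give $\theta_i=O(e_{i-1}^p)$. Since $\tau'(\tau'-1)<p$, (7) yields $\theta_i=o(\eta_i)$. For variant II, $\theta_i=O(e_i^p)$ and $\tau'-1<p$, with the same conclusion. In both cases (5) applies to the inner rule.

In (v), consider the outer rule. For large $i$, (4) gives $e_i<2s_i\le3e_i$. A full step has $\delta_i\le e_i<2s_i$, so it is expanding. A cut step has $h_i\ge f_i/(a+Ke_i^p)$ by (B3). Then $f_{i+1}/f_i=O(e_i^p)=o(\eta_i)$ by (3) and (7), so it is successful.

In every case, all rules used in late rounds have exponent at least $\tau-1$. Put $W_i=\max\{f_i,f_{i-1}^\tau\}$. By (ii) and (B0), $f_i$ is eventually decreasing, so $W_i$ is eventually nonincreasing and less than $1$.

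A late successful iteration has $w_i\le W_i$, and hence $f_{i+1}\le W_i^{\tau-1}f_i\le W_i^\tau$. Since also $f_i^\tau\le W_i^\tau$, we obtain $W_{i+1}\le W_i^\tau$. By (iii), for large $n$,
$$\ln(1/W_n)\ge\tau^{\,n-O(\log^2n)} .$$
As $a_0e_n\le W_n$, the R-order is at least $\tau$. Let $\tau\uparrow\tau^*$. □

Estimate (2) also applies when the derivative vanishes at the root.

**Corollary 4.1.** *Assume (H), $x^*<\infty$ and $\nu>1$. Suppose that there are $b,K>0$ such that*
$$f(y)\ge b\,e(y)^\nu,\qquad\gamma(\delta,y)\ge-K\bigl(e(y)^{\nu-1}+\delta^p\bigr)$$
*for $x_0\le y<x^*$ and $0<\delta\le e(y)$. If $\nu\le1+p$, an infinite run of SRA has $e_n=O(\lambda^n)$ for some $\lambda<1$. If $\nu>1+p$, it has*
$$e_n=O\bigl(n^{-(1+p)/(\nu-1-p)}\bigr).$$

*Proof.* Put $\mu=\max\{1,\nu/(1+p)\}$ and $\sigma=ce^\mu$. For small $c>0$, this function is $1$-Lipschitz on $[x_0,x^*)$ and satisfies
$$\sigma\le e,\qquad K(e^{\nu-1}\sigma+\sigma^{1+p})\le be^\nu .$$
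Hence $\sigma\le\rho$. Now (2) gives $n=O(1+\ln(e_0/e_n))$ if $\mu=1$, and $n=O(e_n^{1-\mu})$ if $\mu>1$. □

## 5. Lower bounds

We first show that $\tau_p$ cannot be improved, even by methods that visit points in any order and on either side of the root.

In *call* $n=0,1,\dots$, a method chooses $y_n\ge x_0$ and receives $f(y_n)$. It then chooses $\delta_n>0$ and receives $\gamma(\delta_n,y_n)$. Its choices may be arbitrary deterministic functions of all earlier answers.

A point $x\ge x_0$ is *certified* after $N$ calls if $[x_0,x]$ is covered by the intervals $[y_n,y_n+h(\delta_n,y_n)]$ with $n<N$ and $y_n<x^*$. Let $E_N$ be the distance from $x^*$ to the largest certified point, or to $x_0$ if there is none. UOA and variant I of SRA are such methods, with $E_N=e_N$.

**Theorem 5.1.** *Let $0<p\le1$ and $x_0=0$. For every deterministic method there are a function $f=\min\{F,2F\}$, with $F\in C^{1,p}(\mathbb R)$, and slopes $\gamma$ satisfying (H), (A1)–(A3) and (B2), such that*
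$$E_N\ge\exp(-CN\tau_p^N)\qquad\text{for all }N\ge1.$$
*The constant $C$ depends only on $p$. In particular, $\{E_N\}$ cannot have R-order greater than $\tau_p$.*

For $g\in C^1(\mathbb R)$, put
$$\|g\|=\sup|g'|+\sup_{x\ne x'}\frac{|g'(x)-g'(x')|}{|x-x'|^p}.$$
Call $F$ *admissible* if $F(x)=1-x+g(x)$ with $\|g\|\le1/4$. Then $-5/4\le F'\le-3/4$, and $F$ has exactly one root. The next lemma moves this root while preserving one value. Compare [16, Lemma 4.2].

**Lemma 5.1.** *There is a constant $A$ with the following property. Let $F$ be admissible with root $\xi$. Let $0<u\le d\le1$, $0<\lambda\le1/8$, $|y-\xi|\ge u$ and $\tilde\xi=\xi\pm\lambda ud^p$. Then there is a smooth $g$, supported in $[\xi-d/2,\xi+d/2]$, such that*
$$g(y)=0,\qquad (F+g)(\tilde\xi)=0,\qquad\|g\|\le A\lambda .$$

*Proof.* If $|y-\xi|>d$, the support condition already gives $g(y)=0$, and we may replace $y$ by $\xi+d$. Fix a smooth $\chi$ equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. Set
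$$g(x)=\beta\,(x-y)\,\chi\Bigl(\frac{x-\xi}d\Bigr),\qquad\beta=-\frac{F(\tilde\xi)}{\tilde\xi-y}.$$
Since $|\tilde\xi-\xi|\le u/8$, both equalities hold and $|\beta|\le2\lambda d^p$. Thus $|g'|\le A'\lambda d^p$ and $|g''|\le A'\lambda d^{p-1}$, where $A'$ depends only on $\chi$. For $t=|x-x'|$,
$$|g'(x)-g'(x')|\le A'\lambda\min\{2d^p,d^{p-1}t\}\le2A'\lambda t^p .$$
Take $A=3A'$. □

*Proof of Theorem 5.1.* **The instances.** To an admissible $F$ with root $\xi>0$ we associate $f=\min\{F,2F\}$ and
$$\gamma(\delta,y)=\begin{cases}F'(y)-\delta^p&\text{if }y+\delta\le\xi,\\ 2(F'(y)-\delta^p)&\text{if }y+\delta>\xi.\end{cases}$$
The negative number $F'(y)-\delta^p$ is a valid slope for $F$. The map $v\mapsto\min\{v,2v\}$ is increasing and $2$-Lipschitz, and $f=F$ to the left of $\xi$. This proves (1). The rest of (H), and (A1)–(A3), follow directly from the formula. With $a=-F'(\xi)$, we have $f(y)=ae+O(e^{1+p})$, and $\gamma\ge-a-2e^p$ for $\delta\le e$. This gives (B2).

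**The construction.** Choose $0<c\le1/8$ with $2Ac/(1-c)\le1/4$, and put $\lambda_n=c^{n+1}$. Before call $n$ we have an admissible $F_n$ with root $\xi_n$, and a number $d_n\in(0,1]$ such that $|y_j-\xi_n|\ge d_n$ for all $j<n$. Start with $F_0(x)=1-x$ and $d_0=1$.

When $y_n$ is chosen, apply Lemma 5.1 with $\lambda=\lambda_n$, $u=d=d_n$ and $y=\xi_n+d_n$. Move the root by $\lambda_nd_n^{1+p}$ away from $y_n$, in either direction if they coincide. Call the new root $\xi_n'$, and report the value at $y_n$ for the new function. Put
$$u_n=\min\{d_n,|y_n-\xi'_n|\}\ge\lambda_nd_n^{1+p}.$$

When $\delta_n$ is chosen, apply the lemma with $\lambda=\lambda_n$, $u=u_n$, $d=d_n$ and $y=y_n$. Move the root by
$$m_n=\lambda_nu_nd_n^p$$
away from $y_n+\delta_n$. This defines $F_{n+1}$ and $\xi_{n+1}$. Report the slope associated with $F_{n+1}$, and put $d_{n+1}=u_n/2$.

The two moves are at most $d_n/8$ and $u_n/8$. Hence the distance condition persists, and both perturbations vanish near $y_0,\dots,y_{n-1}$. The norms of all perturbations sum to at most $1/4$. So every intermediate function is admissible, and $F_n$ converges in $C^1$ to an admissible $F$. Its root is $x^*=\lim\xi_n\ge1-2c/(1-c)\ge5/7$.

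The moves after call $n$ total at most
$$2d_{n+1}^{1+p}\sum_{k>n}\lambda_k\le m_n/7.\tag{8}$$
Thus $x^*$ and $\xi_{n+1}$ lie strictly on the same side of $y_n+\delta_n$. The second perturbation preserves the value at $y_n$, and later ones also preserve the derivative there. All reported answers are therefore correct for $F$.

**Three estimates.** Put $v_n=|y_n-x^*|$ and $D_n=\min\{1,v_0,\dots,v_{n-1}\}$. By (8), $|x^*-\xi'_n|\le u_n/7$. Hence
$$u_n/2\le v_n\le2|y_n-\xi_n'| .$$
It follows that $d_{n+1}\ge\min\{d_n,v_n\}/4$, and so $d_n\ge4^{-n}D_n$.

Fix $N$ and put $\zeta=(c/16)^N$. For $n<N$,
$$v_n\ge\tfrac12\lambda_nd_n^{1+p}\ge\zeta D_n^{1+p}.\tag{9}$$

Suppose now that $y_n<x^*$. Write $h=h(\delta_n,y_n)$, and let $r_n=v_n-h$ be the gap left by this call. If $y_n+\delta_n\le x^*$, then (8) gives $r_n\ge m_n/2=\lambda_nd_{n+1}d_n^p$. Otherwise the slope is at most $-3/2$, so $h\le5v_n/6$ and $r_n\ge v_n/6$. In both cases,
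$$r_n\ge\zeta D_{n+1}D_n^p.\tag{10}$$

The definition of $h$ also gives $F(y_n)+F'(y_n)h\ge\delta_n^ph\ge h^{1+p}$. By the Hölder bound on $F'$,
$$\tfrac54r_n\ge F(y_n+h)\ge\tfrac34h^{1+p}.$$
Distinguishing $h\le v_n/2$ from $h>v_n/2$, we obtain
$$r_n\ge\zeta\min\{1,v_n\}^{1+p}.\tag{11}$$

**Counting the calls.** Define
$$\varepsilon_{-1}=\varepsilon_0=\tfrac12,\qquad\varepsilon_{k+1}=\tfrac12\zeta\varepsilon_k\varepsilon_{k-1}^p,\qquad S_k=\{n<N:v_n\ge\varepsilon_k\}.$$
The sets $S_k$ increase with $k$, and
$$\varepsilon_{k+1}<\zeta\varepsilon_k\varepsilon_{k-1}^p\le\zeta\varepsilon_{k-1}^{1+p}.$$

Suppose that $x^*-\varepsilon_{N+1}$ is certified. We prove $|S_k|\ge k$ for $-1\le k\le N+1$, which is impossible for $k=N+1$. The cases $k=-1,0$ are trivial.

Assume the claim up to some $k\in\{0,\dots,N\}$, and suppose $|S_{k+1}|\le k$. Then $S_{k+1}=S_k$, and $S_k\setminus S_{k-1}$ has at most one element. The point $x^*-\varepsilon_{k+1}$ is covered by some call $n$. For this call, $n\in S_{k+1}$ and $r_n\le\varepsilon_{k+1}$. By (11), $n\notin S_{k-1}$. Thus $S_k\setminus S_{k-1}=\{n\}$.

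Let $j$ be the first call outside $S_{k-1}$. Then $D_j\ge\varepsilon_{k-1}$, so (9) gives $j\in S_{k+1}=S_k$. Hence $j=n$. It follows that $D_n\ge\varepsilon_{k-1}$ and $D_{n+1}\ge\varepsilon_k$. Now (10) gives $r_n>\varepsilon_{k+1}$, a contradiction. This completes the induction.

Consequently $E_N\ge\varepsilon_{N+1}$. Put $M=p^{-1}\ln(2/\zeta)=O(N)$. The numbers $L_k=\ln(1/\varepsilon_k)+M$ satisfy $L_{k+1}=L_k+pL_{k-1}$. Hence $L_k\le(M+\ln2)\tau_p^{k+1}$, which proves the theorem. □

The other rates in Section 4 are sharp for iterations of the form $x_{i+1}=x_i+h(\delta_i,x_i)$.

**Proposition 5.1.** *Let $x_0=-1$.*

*(i) The pair $f(x)=-x$, $\gamma=-1-\delta^p$ satisfies (B3), and no choice of the $\delta_i$ gives R-order greater than $1+p$.*

*(ii) For $\nu>1$, the pair $f(x)=|x|^\nu$, $\gamma=f'(y)-\delta^p$ satisfies the hypotheses of Corollary 4.1. Every choice of the $\delta_i$ gives $e_{i+1}\ge(1-1/\nu)e_i$. If $\nu>1+p$, it also gives $e_n\ge c\,n^{-(1+p)/(\nu-1-p)}$ for $n\ge1$ and some $c>0$.*

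*(iii) For every deterministic way of choosing $\delta_i$ from $f$ and the earlier slopes, there is an instance satisfying (H) and (B1) on which $e_{i+1}/e_i\not\to0$. Thus some exceptional iterations in Theorem 4.1(iii) are unavoidable.*

*Proof.* (i) Condition (B3) is immediate. A step $h\le\delta$ satisfies $e-h\ge\delta^ph\ge h^{1+p}$. Hence $e_{i+1}\ge(e_i/2)^{1+p}$.

(ii) The slope is valid by convexity, and the hypotheses of the corollary are immediate. A step satisfies $\nu e^{\nu-1}h+h^{1+p}\le e^\nu$. So $h\le e/\nu$ and $h\le e^\mu$, where $\mu=\nu/(1+p)$. If $\mu>1$, the mean value theorem gives
$$e_{i+1}^{1-\mu}-e_i^{1-\mu}\le(\mu-1)(1-1/\nu)^{-\mu}.$$
Summation proves the last claim.

(iii) Take $f(x)=-x$. For $y<0$, let $\gamma(\delta,y)=-1$ if $\delta\le(1-\alpha(y))|y|$, and $\gamma(\delta,y)=-2$ otherwise. For $y\ge0$, let $\gamma=-1$. Here $\alpha(y)\in(0,1/2]$ is defined during the run. Since $\rho(y)=(1-\alpha(y))|y|$, (B1) holds if $\alpha(y)\to0$ as $y\uparrow0$.

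Let $j_i$ count the answers $-2$ before iteration $i$, and put $\alpha_i=2^{-1-j_i}$.

- If $\delta_i>(1-\alpha_i)e_i$, answer $-2$ and set $\alpha=\alpha_i$ on $[x_i,x_{i+1})$. Then $e_{i+1}=e_i/2$.
- Otherwise answer $-1$ and set $\alpha=\min\{\alpha_i,e_i\}$ on $[x_i,x_{i+1})$. Then $e_{i+1}\ge\alpha_ie_i$.

On any remaining part of $[-1,0)$, put $\alpha(y)=|y|/2$. Either the first case occurs infinitely often and $\alpha_i\to0$, or eventually only the second occurs and $\alpha_i$ is constant. In both situations $\alpha(y)\to0$ and $e_{i+1}/e_i\not\to0$. □

## 6. Examples and conclusions

The following examples satisfy (A1)–(A3) and can be computed exactly. In each of them $x_0=-1$ and $x^*=0$.

**Example 6.1.** Let $f(x)=\min\{-x,-3x/2\}$ and $\gamma(\delta,y)=(f(y+\delta)-f(y))/\delta$. By concavity, this is the largest valid slope. Start UOA with $\Delta_0=3$. Whenever $\Delta_i=3e_i$,
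$$\gamma_i=-\tfrac43,\qquad e_{i+1}=\tfrac14e_i,\qquad\Delta_{i+1}=3e_{i+1}.$$
Thus $e_i=4^{-i}$, although $f$ is strongly semismooth and $0\notin\partial f(0)$. This contradicts the general assertion of superlinear convergence in [14]. It does not contradict Corollary 4.1 of that paper, whose additional hypothesis fails here. Since $\rho(y)=e(y)$, condition (B2) holds with $p=1$.

**Example 6.2.** Let $f(x)=-x$, $\gamma=-1-\delta$ and $\Delta_0=1$. By induction, UOA has $e_i\le\Delta_i\le1$, all its steps are cut, and
$$\Delta_{i+1}=\frac{e_i}{1+\Delta_i},\qquad e_{i+1}=\Delta_i\Delta_{i+1}.$$
So $\Delta_1=1/2$ and $\frac12\Delta_i\Delta_{i+1}\le\Delta_{i+2}\le\Delta_i\Delta_{i+1}$. The R-order is therefore exactly $\tau_1$. Here (B3) holds with $p=1$, so SRA improves the order on a smooth problem as well.

**Example 6.3.** Let $f(x)=-x$. Put $\gamma(\delta,y)=-2$ if $y<0$ and $\delta>|y|/2$, and $\gamma=-1$ otherwise. Then $\rho(y)=e(y)/2$, and no step does more than halve the error. For $\Delta_0=1$, UOA has $\Delta_i=e_i$ and $\gamma_i=-2\notin\partial f(0)$ for all $i$. So statement (iii) of Theorem 4.1 in [14] also needs an assumption beyond (A1)–(A3).

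**Table 1.** Convergence of infinite runs on the three examples.

| Example | UOA | SRA, variant I | SRA, variant II |
|---|---|---|---|
| 6.1 | linear | R-order $\ge(1+\sqrt5)/2$ | R-order $\ge2$ |
| 6.2 | R-order $(1+\sqrt5)/2$ | R-order $2$ | R-order $2$ |
| 6.3 | linear | linear | linear |

Under (B2), the best R-order that a deterministic method can guarantee per call is exactly $\tau_p$, and SRA attains it without knowing $p$. One more function value per iteration, or slopes satisfying (B3), raises the order to $1+p$.

These results concern exact arithmetic, and no floating-point comparison is reported. Theorem 5.1 concerns certification by left LLBFs. It does not cover randomized methods or bounds taken at right end points.
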